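# Convergence of Gradient-Based Co-Design with a Frozen Adjoint

Claude

*Autonomous unpublished manuscript*

## Abstract

In co-design, a system and its control policy are tuned together, so every design step displaces the optimal policy. Anand et al. (2026) show that gradient-based co-design with a warm-started policy solver nevertheless reaches an approximately stationary design. Their proof takes the standard bilevel route, through the implicit function theorem, Lipschitz bounds on the policy sensitivity and the design gradient, and an unrolled tracking recursion. We give a shorter proof that needs none of these. Subtracting a fixed linear combination of the policy's stationarity equations from the design objective cancels the first-order effect of the policy, and the ascent inequality then follows from one integral. The tracking error is obtained from one quadratic inequality. The argument is self-contained and recovers the full theorem under the same assumptions, with smaller constants and a step-size range at least four times as large.

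## 1 Introduction

Co-design seeks the system parameters that perform best once a policy has been optimized for them. A gradient method for this bilevel problem alternates between training the policy and moving the design. Anand et al. (2026) develop such a method for reinforcement learning in differentiable simulators. Their main theorem (Theorem 1, Appendix C) bounds the average squared design gradient by an optimization term, a noise term, and a bias floor.

The difficulty in proving it is that the reduced objective depends on the design through an implicitly defined policy. Its gradient contains an inverse policy Hessian, and the usual proof estimates how each factor of that gradient varies with the design. When the design and policy objectives match, this is unnecessary: by the envelope property, the movement of the policy has no first-order effect. Our starting point is that, at any given design, the same cancellation can be arranged for mismatched objectives without changing the reduced objective.

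In this paper, we build the convergence proof on that observation. Specifically, (i) we derive the gradient formula and the ascent inequality together, from a Lagrangian whose adjoint is frozen at the current design; (ii) we bound the tracking error over the whole run as a single scalar unknown; and (iii) we recover the theorem of Anand et al. with all of its explicit constants.

## 2 Related Work

The standard smoothness argument in bilevel optimization is Lemma 2.2 of Ghadimi & Wang (2018). It splits the difference of two gradients into several products and controls them with an identity for the difference of two inverse matrices. Chen et al. (2021) and Arbel & Mairal (2022) rely on this smoothness property, and Anand et al. (2026, Lemma 4) prove a local version by the same method. We instead work with function values and never estimate the difference between the inverse Hessians, sensitivities, or reduced gradients at two designs.

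The device we use is classical. Correcting an output by an adjoint-weighted residual removes its first-order error (Pierce & Giles, 2000), and the Hessian of a reduced objective is that of the Lagrangian restricted to the tangent space of the constraint (Hinze et al., 2009, Section 1.6). In bilevel algorithms the same adjoint appears as a variable to be tracked (Arbel & Mairal, 2022; Pan & Yang, 2026). We hold it fixed, so its regularity plays no role.

The stochastic part of the proof also uses known ideas. The outer step is the biased-gradient computation of Ajalloeian & Stich (2020, Lemma 2), also used by Chen et al. (2021). Measuring errors in a norm over the whole trajectory follows the small-gain analysis of Olshevsky & Gharesifard (2023), and Zhou et al. (2026) likewise apply the triangle inequality before squaring. Our contribution is the short proof that results from combining these ideas.

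## 3 Background

### 3.1 The Co-design Problem

The design $\theta$ ranges over a compact convex set $\Theta$, and $\phi$ denotes the policy parameters. We write $f(\phi,\theta)\triangleq J^{\mathrm D}_H(\phi,\theta)$ for the design objective and $J^\pi_H(\phi,\theta)$ for the policy objective. Both are built from $H$-step rollouts with discount $\gamma$ and a terminal critic. Gradients are column vectors, and norms are Euclidean or spectral. Set
$$
F\triangleq\nabla_\phi J^\pi_H,\qquad A\triangleq\partial_\phi F,\qquad B\triangleq\partial_\theta F .
$$
The inner solution $\phi^\star(\theta)$ satisfies $F(\phi^\star(\theta),\theta)=0$, and the reduced objective is $J(\theta)\triangleq f(\phi^\star(\theta),\theta)$. The policy sensitivity and the co-design gradient are
$$
\kappa_\theta\triangleq-A^{-1}B,\qquad G(\theta)\triangleq\partial_\theta f+\kappa_\theta^\top\nabla_\phi f, \tag{1}
$$
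evaluated at $(\phi^\star(\theta),\theta)$. We take (1) as a definition. That $G=\nabla J$ is part of Lemma 1.

### 3.2 The Co-design Iteration

The initial design $\theta_0$ is fixed. Given $(\phi_k,\theta_k)$, the method forms a gradient estimate $\hat g_k$ and sets
$$
\theta_{k+1}=\theta_k+\alpha\hat g_k,\qquad \alpha>0 .
$$
It then runs the inner solver at $\theta_{k+1}$, starting from $\phi_k$, to obtain $\phi_{k+1}$. Let $\mathcal F_k$ be the history through the computation of $\phi_k$, and let $e_k\triangleq\phi_k-\phi^\star(\theta_k)$ be the tracking error.

The conditional mean of the estimate is $\bar g_k\triangleq\bar g(\phi_k,\theta_k)$, where
$$
\bar g(\phi,\theta)\triangleq\partial_\theta f+\tilde\kappa(\phi,\theta)^\top\nabla_\phi f-\gamma^H\,\mathbb E\big[(w_\theta-W_\zeta)(s_H)\big]. \tag{2}
$$
Here $\tilde\kappa$ approximates the policy sensitivity, $W_\zeta$ approximates the design derivative $w_\theta$ of the critic, and $s_H$ is the last state of a rollout under $(\phi,\theta)$.

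## 4 Convergence Analysis with a Frozen Adjoint

We state the hypotheses in Section 4.1, prove one deterministic estimate in Section 4.2, and derive the convergence bound from it in Section 4.3.

### 4.1 Setting and Assumptions

The hypotheses are those of Anand et al. (2026, Assumption 2). Let
$$
\mathcal K\triangleq\{(\phi,\theta):\theta\in\Theta,\ \|\phi-\phi^\star(\theta)\|\le r\}.
$$

**Assumption 1 (Local regularity).** *The following hold for some $r,m>0$, some $q\in(0,1)$, and nonnegative $L_1,L_2,L_B,L_g,\delta_\kappa,\delta_H,\sigma^2,\nu$.*

- **(a) Smoothness.** *On an open neighborhood of $\mathcal K$, $f$ has an $L_1$-Lipschitz gradient, $J^\pi_H$ has an $L_2$-Lipschitz Hessian, and $\|B\|\le L_B$.*
- **(b) Inner stability.** *The map $\phi^\star$ is continuous on $\Theta$, $F(\phi^\star(\theta),\theta)=0$, and $A\preceq-mI$ on $\mathcal K$.*
- **(c) Inner solver.** *A run started at $(\phi,\theta)\in\mathcal K$ outputs $\phi'$ with*
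$$
\mathbb E\big[\|\phi'-\phi^\star(\theta)\|^2\mid\text{history before the run}\big]\le q\|\phi-\phi^\star(\theta)\|^2+\nu .
$$
- **(d) Outer estimator.** *We have $\mathbb E[\hat g_k\mid\mathcal F_k]=\bar g_k$ and $\mathbb E[\|\hat g_k-\bar g_k\|^2\mid\mathcal F_k]\le\sigma^2$. On $\mathcal K$, $\bar g$ is $L_g$-Lipschitz in $\phi$. At every point $(\phi^\star(\theta),\theta)$,*
$$
\|\tilde\kappa-\kappa_\theta\|\le\delta_\kappa,\qquad\gamma^H\,\mathbb E\|(w_\theta-W_\zeta)(s_H)\|\le\delta_H .
$$
- **(e) Localization.** *No iterate of either loop leaves $\mathcal K$. In particular, $\mathcal K$ contains $(\phi_k,\theta_k)$ and the warm start $(\phi_k,\theta_{k+1})$.*

**Constants.** We keep the following notation from that paper:
$$
L_\star\triangleq\frac{L_B}{m},\qquad
\Lambda\triangleq\sup_{\theta\in\Theta}\|\nabla_\phi f(\phi^\star(\theta),\theta)\|,\qquad
J^\star\triangleq\sup_\Theta J,
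$$
$$
\Gamma^2\triangleq\sup_{\mathcal K}\|\bar g\|^2+\sigma^2,\qquad
\bar e^{\,2}\triangleq\frac{2}{1-q}\Big(\frac{q(1+q)}{1-q}L_\star^2\Gamma^2\alpha^2+\nu\Big).
$$
In addition, we set
$$
C\triangleq L_1+\frac{\Lambda L_2}{m},\qquad
L\triangleq(1+L_\star^2)\,C,\qquad
\epsilon_N^2\triangleq\bar e^{\,2}+\frac{2\,\mathbb E\|e_0\|^2}{(1-q)N}.
$$

**Bias.** Subtract (1) from (2) at $\phi=\phi^\star(\theta)$, and then use the Lipschitz condition in (d) to move to a general $\phi$. This gives
$$
\|\bar g(\phi,\theta)-G(\theta)\|\le L_g\|\phi-\phi^\star(\theta)\|+\Lambda\delta_\kappa+\delta_H\qquad\text{on }\mathcal K. \tag{3}
$$
By continuity and compactness, $\Lambda$ is finite and $J$ and $G$ are bounded. Hence $\Gamma$ is finite by (3), and all expectations below are finite.

### 4.2 An Envelope Estimate

The next lemma describes how a design step changes the inner solution and the reduced objective. Since $\mathcal K$ need not be convex, we integrate along the curve of inner solutions.

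**Lemma 1 (Effect of a design step).** *Under Assumption 1(a)–(b), if $\theta$ and $\theta+d$ lie in $\Theta$, then*
$$
\|\phi^\star(\theta+d)-\phi^\star(\theta)\|\le L_\star\|d\|, \tag{4}
$$
$$
\big|J(\theta+d)-J(\theta)-\langle G(\theta),d\rangle\big|\le\tfrac L2\|d\|^2. \tag{5}
$$
*In particular, $G$ is the gradient of $J$.*

*Proof.* The curve $z(t)\triangleq(\phi^\star(\theta+td),\,\theta+td)$, $t\in[0,1]$, is continuous, and $F$ vanishes on it. Let $\Delta$ be the increment of its policy component from $t$ to $t+\tau$. As $\tau\to0$ we have $\Delta\to0$, so, with $A$ and $B$ evaluated at $z(t)$,
$$
0=A\Delta+\tau Bd+o(\|\Delta\|+|\tau|).
$$
Since $\|A^{-1}\|\le1/m$, this gives first $\Delta=O(|\tau|)$ and then $\Delta/\tau\to-A^{-1}Bd$. The limit is continuous in $t$ and has norm at most $L_\star\|d\|$. This proves (4) and shows that $z$ is $C^1$ with speed at most $v\triangleq(1+L_\star^2)^{1/2}\|d\|$.

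Now freeze the adjoint at the initial point:
$$
y\triangleq A^{-\top}\nabla_\phi f\,\big|_{z(0)},\qquad \ell\triangleq f-\langle y,F\rangle .
$$
The function $\ell$ has three properties.

- It equals $f$ on the curve, because $F=0$ there.
- Its gradient $\nabla\ell=\nabla f-[A\ \ B]^\top y$ is $C$-Lipschitz, by (a) and $\|y\|\le\Lambda/m$.
- At the initial point, $\nabla\ell(z(0))=(0,G(\theta))$, by the choice of $y$ and (1).

The first and third properties give
$$
J(\theta+d)-J(\theta)-\langle G(\theta),d\rangle=\int_0^1\big\langle\nabla\ell(z(t))-\nabla\ell(z(0)),\,z'(t)\big\rangle\,dt . \tag{6}
$$
By the second, the integrand is at most $C\cdot tv\cdot v$ in absolute value. The integral is therefore bounded by $Cv^2/2=L\|d\|^2/2$. ∎

The third property is the envelope property (Milgrom & Segal, 2002) for the corrected objective $\ell$. For matched objectives, $y=0$ and no correction is needed.

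### 4.3 Convergence Result

We apply (5) to the outer loop and (4) to the inner loop.

**Theorem 1 (Convergence of the co-design iteration).** *Under Assumption 1, if $\alpha L\le1$, then for all $N\ge1$,*
$$
\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla J(\theta_k)\|^2\le\frac{2\big(J^\star-J(\theta_0)\big)}{\alpha N}+L\alpha\sigma^2+\big(L_g\epsilon_N+\Lambda\delta_\kappa+\delta_H\big)^2 . \tag{7}
$$

*Proof.* For a random sequence $x=(x_k)$, put $\|x\|_N^2\triangleq\frac1N\sum_{k<N}\mathbb E\|x_k\|^2$. This is an $L^2$ norm, so it obeys the triangle inequality. Write $G_k\triangleq G(\theta_k)$ and $X\triangleq\|e\|_N$.

*Outer loop.* Apply (5) with $d=\alpha\hat g_k$. Using (d) and then $\alpha L\le1$,
$$
\begin{aligned}
\frac2\alpha\,\mathbb E\big[J(\theta_{k+1})-J(\theta_k)\mid\mathcal F_k\big]
&\ge2\langle G_k,\bar g_k\rangle-L\alpha\big(\|\bar g_k\|^2+\sigma^2\big)\\
&\ge\|G_k\|^2-\|\bar g_k-G_k\|^2-L\alpha\sigma^2 .
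\end{aligned}
$$
Take expectations and average over $k<N$. The left side telescopes to at most $2(J^\star-J(\theta_0))/(\alpha N)$, and (3) gives $\|\bar g-G\|_N\le L_gX+\Lambda\delta_\kappa+\delta_H$. This is (7) with $X$ in place of $\epsilon_N$, so it remains to show $X\le\epsilon_N$.

*Inner loop.* By (4), the warm start $\phi_k$ lies within $\|e_k\|+\alpha L_\star\|\hat g_k\|$ of $\phi^\star(\theta_{k+1})$. Hence (c) and (e) give
$$
\mathbb E\|e_{k+1}\|^2\le q\,\mathbb E\big(\|e_k\|+\alpha L_\star\|\hat g_k\|\big)^2+\nu .
$$
Average over $k<N$. The left side is then at least $X^2-\mathbb E\|e_0\|^2/N$. On the right, use the triangle inequality and $\|\hat g\|_N\le\Gamma$. With $D\triangleq\alpha L_\star\Gamma$ and $\beta\triangleq\nu+\mathbb E\|e_0\|^2/N$, we obtain
$$
X^2\le q(X+D)^2+\beta . \tag{8}
$$
Multiplying by $1-q$ and completing the square turns (8) into
$$
\big((1-q)X-qD\big)^2\le qD^2+(1-q)\beta .
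$$
Since $(a+b)^2\le2a^2+2b^2$, it follows that
$$
X^2\le\frac{2q^2D^2+2qD^2+2(1-q)\beta}{(1-q)^2}=\epsilon_N^2 .
$$
∎

The original statement follows by enlarging the constants.

**Corollary 1 (Theorem 1 of Anand et al., 2026).** *Let Assumption 1 hold, and set*
$$
L_J\triangleq(1+L_\star)\Big[L_1(1+L_\star)+\Lambda L_2\frac{m+L_B}{m^2}\Big].
$$
*If $\alpha\le1/(4L_J)$, then for all $N\ge1$,*
$$
\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla J(\theta_k)\|^2\le\frac{4\big(J^\star-J(\theta_0)\big)}{\alpha N}+2L_J\alpha\sigma^2+9\Big[L_g^2\Big(\bar e^{\,2}+\frac{2\,\mathbb E\|e_0\|^2}{(1-q)N}\Big)+\Lambda^2\delta_\kappa^2+\delta_H^2\Big].
$$

*Proof.* Since $(m+L_B)/m^2=(1+L_\star)/m$, we have $L_J=(1+L_\star)^2C\ge L$, so Theorem 1 applies. Using $(a+b+c)^2\le3(a^2+b^2+c^2)$ in (7) gives the claim, with coefficients $2,1,3$ in place of $4,2,9$. ∎

**Remark 1 (Hypotheses used).** Concavity enters the proof only through the bound $\|A^{-1}\|\le1/m$ at the inner solutions. The residual $F$ need not be a gradient. Theorem 1 therefore holds for any continuous branch of zeros of a map $F$ with $L_2$-Lipschitz Jacobian on which this bound holds, provided the remaining conditions of Assumption 1 are met.

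## 5 Discussion

Table 1 lists the steps of the earlier proof and what replaces them. Substituting the biased-gradient lemma of Ajalloeian & Stich (2020) into that proof would shorten its last calculation, but would leave every step in the middle column in place. The bias bound (3) is common to both arguments.

**Table 1:** Steps replaced in the convergence proof.

| Task | Anand et al. (2026) | This paper |
|---|---|---|
| Motion of $\phi^\star$ | Uniqueness from strong concavity, the implicit function theorem, and identification of its branch with $\phi^\star$ | One difference quotient |
| Ascent inequality | A difference of inverse Hessians, a Lipschitz bound on $\kappa_\theta$, a three-term Lipschitz bound on $\nabla J$, and the ascent lemma | The identity (6) |
| Tracking | Young's inequality with a tuned weight, an unrolled recursion, and two geometric sums | The quadratic inequality (8) |

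The main saving is in the second row. The standard argument eliminates the policy first and then studies the resulting gradient formula. In (6), the policy is kept as a variable, and its first-order contribution is cancelled before anything is estimated. This also explains the constant $L$: it is the curvature bound $C$ of the Lagrangian times the bound $1+L_\star^2$ on the squared speed of the solution curve.

The first row simplifies because a continuous branch of solutions is already assumed. The existence part of the implicit function theorem is then unnecessary, and only its elementary differentiation step remains, which Lemma 1 carries out directly.

### 5.1 Limitations

Our result has the same scope as the theorem it reproves. It concerns the unprojected update, and it assumes localization and a contracting inner solver. We do not verify these conditions for a particular reinforcement learning algorithm. The proof also establishes only what the theorem needs. It controls the tracking error on average over the run, whereas the earlier lemmas bound it at each iteration, and it gives no Lipschitz bound on $\kappa_\theta$.

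## 6 Conclusion

We gave a short proof that gradient-based co-design reaches an approximately stationary design. A frozen adjoint reduces the ascent inequality to one integral, and a norm over the whole run reduces tracking to one quadratic inequality. Together they yield the theorem of Anand et al. (2026) under its original assumptions, with improved constants.
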